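# PSPACE-Complete MIR Exploration for Stochastically-Ordered Priors with an Uncertain Default

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system is *mechanism-informed individually rational* (MIR) if, given everything it knows, each recommendation is worth at least as much as the agent's default arm. Bahar et al. [1] give an asymptotically optimal $O(K\log K)$ MIR algorithm for $K$ independent, stochastically ordered arms with static rewards. They assume that the default's reward is known, and remark that this loses no generality. We show that it does. With an uncertain default, computing the optimal asymptotic welfare is PSPACE-complete, even if all arms, including the default, are stochastically ordered. The same holds for a known default if first-order dominance is weakened to second-order dominance. Both results hold for polynomially bounded integer rewards and inverse-polynomial additive error. For ordered arms and an uncertain default, we also show that the optimal asymptotic regret is NP-hard to approximate within any factor $2^{\mathrm{poly}(K)}$, whereas half of the optimal gain over the default remains achievable in $O(K\log K)$ time.

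## 1 Introduction

A recommender system learns by sending users to options that may be worse than the ones they would choose alone. The MIR constraint [1,2] limits this practice: the lottery offered to each agent must match her default arm in expectation, conditioned on the system's information. An unpromising arm can then be explored only by mixing it with a promising one. A promising arm may disappoint once it is observed, so the ability to explore can run out.

Optimal planning under this constraint is possible in time exponential in the number of arms [2]. Bahar, Ben-Porat, Leyton-Brown and Tennenholtz [1] reduce it to sorting under two hypotheses:

1. The a priori inferior arms are ordered by first-order stochastic dominance.
2. The default's reward is a known constant.

They expect both hypotheses to be removable. They conjecture an index policy for unordered priors. In footnotes to their Sections 2 and 5.1, they also state that their results extend to any bounded prior for the default.

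An uncertain default, however, introduces a new decision. Before the default is pulled, lotteries must match its prior mean. Afterwards they must match its realized value. Observing the default can therefore loosen or tighten the constraint, and the mechanism must decide which arms to spend before it looks.

### 1.1 Our Contribution

We work in the model of [1], with independent static rewards and agents who follow recommendations. Our main result shows that both hypotheses matter.

**Theorem 1 (Informal version of Theorems 2 and 3).** *Computing the optimal asymptotic MIR welfare, even up to inverse-polynomial additive error, is PSPACE-complete in each of the following cases:*

- *The default is uncertain, and all arms are ordered by first-order dominance.*
- *The default is known, and all arms are ordered by second-order dominance.*

NP-hardness would leave room for a simple index that is merely hard to compute. Our result excludes this too. Unless PSPACE = MA, near-optimal mechanisms have no polynomial-size circuits, however long we spend designing them (Corollary 1).

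We then study approximation for first-order ordered arms and an uncertain default. The optimal asymptotic regret is NP-hard to approximate within any factor $2^{\mathrm{poly}(K)}$, even with a single inferior arm. Under the Exponential Time Hypothesis (ETH), such an approximation needs time exponential in $K$ (Theorem 4). On the positive side, flipping a coin between observing the default first and observing it last secures half of the optimal gain. No combination of these two timings guarantees more (Theorem 5).

The main obstacle to PSPACE-hardness is that an MIR instance has no built-in order of moves. The mechanism may spend its arms in any order, and its payoff does not record that order. We overcome this by embedding a proper scoring rule in the priors. The rule makes an optimal mechanism record the history of Nature's coin flips in the set of arms it spends.

### 1.2 Related Work

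The closest works are [1,2], which belong to the literature on incentivized exploration initiated by Kremer et al. [8]. The default is uncertain in [2] and in Section 5 of [1], but there it has the highest prior mean and must be pulled first. Our results leave that case, and the known-default theorem of [1], intact. We know of no published hardness result for MIR planning.

Related search problems with independent priors are NP-hard, including optimal ordering for stopping [3] and Pandora's box with nonobligatory inspection [6]. PSPACE-hardness of planning against Nature originates with Papadimitriou [9]. It is known for stochastic packing [5] and for online stochastic matching [10]. Like [10], we use rare rewards to linearize the objective, and we pass from hardness of values to hardness of policies. Our reduction starts from IP = PSPACE [11] and uses Brier's quadratic scoring rule [4].

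## 2 Problem Statement

There are arms $a_1,\dots,a_K$ and a default arm $a_0$. Their rewards $X_0,\dots,X_K$ are independent, are drawn once, and have means $\mu_i$. The priors are explicit finite lists of rational values and probabilities. We shift all rewards so that $\mu_0=0$, so welfare measures the gain over the default. The default is *known* if $X_0$ is constant.

In each of $T$ rounds, a mechanism with information $\mathcal I$ selects a distribution $\boldsymbol p$ over the arms, called a *portfolio*. Nature draws an arm from $\boldsymbol p$, and its reward is collected and observed. The mechanism is MIR if it always satisfies
$$\sum_{i=0}^K \boldsymbol p(a_i)\,\mathbb E[X_i\mid\mathcal I]\ \ge\ \mathbb E[X_0\mid \mathcal I].$$
We call $\theta=\mathbb E[X_0\mid\mathcal I]$ the *threshold* and $\mathbb E[X_i\mid\mathcal I]-\theta$ the *surplus* of $a_i$. The default always has zero surplus. An arm is *superior* if its initial surplus is positive and *inferior* if it is negative.

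Welfare is the expected average reward. Let $\mathrm{OPT}_T$ be its supremum over MIR mechanisms, and let $\mathrm{OPT}_\infty=\lim_T\mathrm{OPT}_T$. With $M=\max_{0\le i\le K}X_i$, the optimal *asymptotic regret* is $\mathrm{REG}=\mathbb E[M]-\mathrm{OPT}_\infty$.

A history is *open* if some observed reward exceeds the threshold, and *closed* otherwise. After an open history, every arm can be explored by repeatedly mixing it with the best observed arm. These are the Bernoulli trials of [1].

### 2.1 Example

The following instance shows why the timing of the default matters.

**Example 1.** Fix $\varepsilon\in(0,\frac12)$ and let $\eta\to0$. Put $H=2/\eta-1$ and $\varepsilon'=\varepsilon/(1-\varepsilon)$.

- $X_0$ is $-1$ w.p. $\varepsilon$ and $\varepsilon'$ otherwise.
- $X_1$ is $H$ w.p. $\eta$, $\varepsilon'$ w.p. $\varepsilon$, and $-1$ otherwise. Its mean is below 2.
- $X_2$ is $H$ w.p. $\eta$ and $-1$ otherwise. Its mean is 1.
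- There are $\lceil\eta^{-2}\rceil$ inferior arms. Each is $H$ w.p. $\eta$, and otherwise takes the value that makes its mean $-1-\eta^2$.

Since $M=H$ w.p. $1-o(1)$, a mechanism that explores fully once the history opens has asymptotic welfare $H(\Pr(\text{open})+o(1))$.

Consider a closed history with threshold $0$ or $\varepsilon'$. An MIR portfolio draws a new inferior arm with at most twice the probability that it draws a new superior arm. At most four inferior arms are thus drawn in expectation in such histories, and $H$ is found w.p. $O(\eta)$. With threshold $-1$, by contrast, mixing $a_2$ with inferior arms draws $a_2$ w.p. only $O(\eta^2)$ per round. It therefore finds $H$ w.p. $1-o(1)$.

Now compare three timings, ignoring $o(1)$ terms.

- Pulling $a_0$ first opens the history only if $X_0=-1$, which has probability $\varepsilon$.
- Pulling $a_0$ after both superior arms opens it only if $X_1=\varepsilon'$, which also has probability $\varepsilon$.
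- Pulling $a_1$, then $a_0$ if the history is still closed, and only then spending $a_2$ opens it w.p. $2\varepsilon-\varepsilon^2$.

### 2.2 Stochastic Orders

$X$ dominates $Y$ in the *first order* if $\Pr(X\le t)\le\Pr(Y\le t)$ for all $t$. It dominates $Y$ in the *second order* if $\mathbb Ef(X)\ge\mathbb Ef(Y)$ for all nondecreasing concave $f$. For equal means, the latter is equivalent to $\mathbb E(X-t)^+\le\mathbb E(Y-t)^+$ for all $t$. A *chain* is a totally ordered set of arms. The non-default arms of Example 1 form a first-order chain.

## 3 An Auxiliary Decision Process and a Forecasting Game

This section prepares both ends of our reductions.

### 3.1 The Goal Markov Decision Process

We adapt the Goal Markov Decision Process (GMDP) of [1,2]. A state consists of the set of unobserved arms, the best observed reward, and the threshold.

- An open state is terminal and pays $\mathbb E[M\mid\mathcal I]$.
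- In a closed state, an action is a distribution over unobserved arms with nonnegative expected surplus. The drawn arm is observed.
- A closed state without actions is terminal. The default has then been observed, and the payoff is $X_0$.

Let $W^\star$ be the optimal value. If $a_i$ has surplus $b>0$ and $a_j$ has surplus $-c<0$, let $\boldsymbol p_{i,j}$ draw $a_j$ w.p. $b/(b+c)$ and $a_i$ otherwise.

**Lemma 1.**

1. *For every MIR mechanism and every round, the expected maximum of $X_0$ and all rewards observed so far is at most $W^\star$.*
2. *$\mathrm{OPT}_\infty=W^\star$. For integer rewards in $[-H,H]$, we have $0\le W^\star-\mathrm{OPT}_T=O(KH^2/T)$.*
3. *Some optimal policy uses only single arms and portfolios $\boldsymbol p_{i,j}$. The value $W^\star$ can be computed in polynomial space. It can also be computed in time $2^K$ times a polynomial in the input length.*

The proof is in Appendix A. We also use the following result.

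**Fact 1** ([1], Proposition 1, Theorem 2 and Corollary 1)**.** *Suppose the default is known.*

*(a) Some optimal policy depends only on the set of unobserved arms, and plays a portfolio $\boldsymbol p_{i,j}$ whenever both superior and inferior arms remain.*

*(b) If the inferior arms form a first-order chain, it is optimal to mix any superior arm with the remaining inferior arm of highest mean. The resulting algorithm, IREGB, is asymptotically optimal and plans in $O(K\log K)$ time.*

The statement in [1] excludes non-default arms with zero surplus. By Lemma 1(3), such an arm is only ever pulled alone, so we may pull it first.

### 3.2 The Forecasting Game

A *forecasting game* has a parameter $n$ and $m>12n$ items. It also has integers $\alpha_i,\beta_i$ for $i\in[m]$, and functions $\ell_1,\dots,\ell_Q$ of a set $S\subseteq[m]$. Each $\ell_e$ is affine in the indicator vector of $S$, with integer coefficients.

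A fair coin is flipped repeatedly. After each head, the player adds a new item of her choice to $S$. The game ends at the $n$-th head under the *head rule*, and at the $3n$-th tail under the *tail rule*. In both cases it is capped at $12n$ flips. If $Z$ is the final number of tails minus heads, the player pays
$$C(S,Z)=\sum_{i\in S}(\alpha_i+\beta_iZ)+\sum_{e=1}^Q\ell_e(S)^2 .$$
Let $\mathrm{val}$ be her minimum expected payment.

**Lemma 2 (Forecasting Lemma).** *Fix a language in PSPACE and either rule. Given a word, one can compute in polynomial time a forecasting game and a rational $C_0$ such that $\mathrm{val}\le C_0+0.1$ for members and $\mathrm{val}\ge C_0+0.4$ for non-members. The parameter $n$ is at least the length of the word, and $m$, $Q$ and all coefficients are polynomially bounded in $n$.*

**Proof Overview.** Each item carries a forecast of $Z$ and is charged a weighted squared error. The best forecast is the current position of the random walk. Later forecasts are more accurate, so the player takes items in increasing order of weight. Consequently, $S$ records both the walk and the order of her choices. The functions $\ell_e$ check that this record is an accepting transcript of an interactive proof. The full proof is in Appendix B. ∎

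### 3.3 Two-Tier Instances

Our hard instances with an uncertain default have the following *two-tier* form.

- The default is supported in $\{-1,1,2,\dots,H\}$. We write $\mathcal X$ for its support without $H$.
- There are $m$ superior arms supported in the same set. They have means $b_i$ and distribution functions $F_i$, with $F_i(0)>0$.
- There are $L$ identically distributed inferior arms with mean $-c$. Each is $H$ w.p. $p=1-q$, and otherwise takes a fixed value below $-1$.
- Every $x\in\mathcal X$ satisfies $-c<x<b_i$ for all $i$.

A *plan* starts from $(S,N)=(\emptyset,0)$, and repeatedly either stops or names some $i\notin S$. In the latter case, $i$ joins $S$ w.p. $c/(b_i+c)$, and otherwise $N$ increases by one. The plan must stop if $N=L$ or $S=[m]$. Stopping represents pulling the default.

Let $G_{i,x}$ be independent geometric variables on $\{0,1,\dots\}$ with means $(b_i-x)/(c+x)$. Define
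$$N_x=\min\Big\{L,\ N+\sum_{i\notin S}G_{i,x}\Big\},\qquad \omega_x=\Pr(X_0=x)\,(H-x)\prod_{i=1}^mF_i(x),\tag{1}$$
$$\Psi(S,N)=\sum_{x\in\mathcal X}\omega_x\,\mathbb E\big[q^{N_x}-q^L\big]\prod_{i\in S}\frac{F_i(0)}{F_i(x)} .\tag{2}$$

**Lemma 3.** *In a two-tier instance, $\mathrm{REG}$ is the minimum over plans of $\mathbb E\,\Psi(S,N)$, evaluated when the plan stops.*

The proof is in Appendix A. Equation (2) explains why stochastic order stops helping. The order compares the numbers $F_i(x)$ across arms, but decisions depend on the ratios $F_i(0)/F_i(x)$. These ratios can rank the arms differently for every $x$.

## 4 From the Forecasting Game to Hard MIR Instances

We are ready to state the main result.

**Theorem 2.** *There is a polynomial $P$ for which it is PSPACE-hard to distinguish $\mathrm{OPT}_\infty\ge W_0+1/P(K)$ from $\mathrm{OPT}_\infty\le W_0$. The input is a rational $W_0$ and an instance with an uncertain default and integer rewards in $[-P(K),P(K)]$, in which all $K+1$ arms form a first-order chain.*

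**Proof Overview.** We realize the head rule. Items are superior arms, and we choose $b_i\approx c$, so that a plan flips an almost fair coin. The possibility that $X_0=-1$ rewards saving arms, while the positive values of $X_0$ reward spending them. We balance these effects so that the best time to pull the default is right after the $n$-th superior arm. Small perturbations of the ratios in (2) then produce the payment $C(S,Z)$. The full proof is in Appendix C. ∎

The tail rule gives the corresponding result for a known default.

**Theorem 3.** *The same hardness holds for instances with a known default and polynomially bounded integer rewards, in which all $K+1$ arms form a second-order chain. Moreover, the superior arms can be identically distributed, and all inferior arms can have the same mean.*

The proof is in Appendix D. By Lemma 1(3), both problems are PSPACE-complete. The hardness extends from values to mechanisms.

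**Corollary 1.** *Fix the class of instances in Theorem 2 or in Theorem 3, and consider MIR mechanisms with welfare at least $\mathrm{OPT}_T-\varepsilon$. If a randomized algorithm implements them in time polynomial in the input length, $T$ and $1/\varepsilon$, then PSPACE = BPP. If they merely exist as randomized circuits of such polynomial size, one for each instance, $T$ and $\varepsilon$, then PSPACE = MA.*

*Proof.* By Lemma 1(2), polynomial values of $T$ and $1/\varepsilon$ give $\mathrm{OPT}_T-\varepsilon\ge\mathrm{OPT}_\infty-1/(3P(K))$. Rewards are polynomially bounded, so polynomially many simulations estimate a mechanism's welfare within $1/(4P(K))$ with high probability. No MIR mechanism exceeds $\mathrm{OPT}_\infty$, so this estimate distinguishes the two cases.

For the second claim, Merlin supplies the circuit. Arthur simulates it, replacing any portfolio that violates MIR by $a_0$. ∎

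The index conjectured in Section 6.1 of [1] is computable in polynomial time. That conjecture is therefore false unless PSPACE = BPP.

## 5 Approximation with an Uncertain Default

We first show that regret admits no useful approximation.

**Theorem 4.** *Fix a constant $a\ge1$. It is NP-hard to approximate $\mathrm{REG}$ within a factor of $2^{K^a}$, even if all $K+1$ arms form a first-order chain and exactly one arm is inferior. Under ETH, this approximation cannot be computed in time $2^{o(K)}$ times a polynomial in the input length.*

The proof is in Appendix E. The regret in these instances is exponentially small, so the theorem does not exclude a good approximation of welfare. Indeed, part of the guarantee of IREGB survives.

**Theorem 5.** *Suppose $a_1,\dots,a_K$ form a first-order chain, and let the default have any finitely supported prior. Given the means, there is an MIR algorithm with $O(K\log K)$ planning time and asymptotic welfare at least $\frac12\mathrm{OPT}_\infty$. No larger constant is guaranteed by any mixture of policies that pull the default either first or only after all superior arms have been observed.*

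*Proof.* Let $\theta+V(\theta)$ be the optimal asymptotic welfare when the default is replaced by the constant $\theta$. Note that $V\ge0$. The algorithm chooses uniformly between two options.

- Pull $a_0$, then run IREGB with the observed threshold. This yields $\mathbb E\,V(X_0)$.
- Run IREGB as if $X_0=0$. It pulls $a_0$ only when it gives up, and then does so forever. It is thus MIR and yields $V(0)$.

Now fix any MIR mechanism, condition on $X_0=x$, and put $\theta=\min\{x,0\}$. The mechanism's threshold is always at least $\theta$, and the default contributes no surplus. Its portfolios are therefore also MIR for the known default $\theta$.

Let $Y_t$ be the best non-default reward seen by round $t$. The reward in that round is at most $x+(Y_t-\theta)^+$. By Lemma 1(1), its expectation is at most $x+V(\theta)$. Averaging over $x$ gives
$$\mathrm{OPT}_\infty\le\mathbb E\,V(\min\{X_0,0\})\le \mathbb E\,V(X_0)+V(0).$$
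For tightness, both timings obtain at most a fraction $1/(2-\varepsilon)+o(1)$ of the optimum in Example 1. ∎

## 6 Conclusion and Discussion

Near-linear MIR planning depends on both first-order dominance and a fixed threshold. Weakening the first to second-order dominance, or letting the mechanism choose when to learn the threshold, makes planning PSPACE-complete. A designer who wants the simple policy can require that the default be observed first. Example 1 shows that this requirement can cost welfare.

### 6.1 Open Problems

Our gaps for welfare are inverse-polynomial. They exclude a fully polynomial approximation scheme unless P = PSPACE, but they leave open whether the factor $\frac12$ can be improved to any constant below 1. In addition, our priors have polynomially large supports. We do not know the complexity of an uncertain default within a parametric family such as unit-variance Gaussians.

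## A Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** Let $W$ be the optimal GMDP value of the current state. We claim that $W$ is a supermartingale along any MIR mechanism.

In an open state, $W=\mathbb E[M\mid\mathcal I]$, and $W$ never exceeds this martingale. In a closed state, observed arms have nonpositive surplus. Hence an MIR portfolio, conditioned on drawing an unobserved arm, is a GMDP action. Drawing an observed arm leaves the state unchanged. This proves the claim.

Moreover, $W$ is at least the conditional expectation of the maximum of $X_0$ and the observed rewards. Part 1 follows, and it implies $\mathrm{OPT}_T\le W^\star$.

For Part 2, follow an optimal policy for at most $K+1$ rounds. If the state opens, some observed arm has surplus at least 1. Use it to explore each remaining non-default arm, with success probability at least $1/(2H+1)$ per round. Then pull the default, and exploit the best arm. Exploitation starts after $O(KH)$ rounds in expectation, and each earlier round loses at most $2H$. Rational rewards can be scaled to integers.

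For Part 3, each action set is a simplex intersected with one halfspace. Its vertices are single arms and portfolios $\boldsymbol p_{i,j}$, and the Bellman objective is linear. The recursion has depth at most $K+1$, polynomial branching, and $2^K\cdot\mathrm{poly}$ states. Let $D$ be a common denominator of the input numbers and the polynomially many vertex probabilities. Every value has a denominator dividing $D^{O(K)}$, and hence polynomial length. ∎

**Proof of Lemma 3.** Before the default is pulled, the state is closed exactly when every observed arm has shown its lowest value. Such a state is described by the set $S$ of observed superior arms and the number $N$ of observed inferior arms. Let $\Phi(S,N)$ be its optimal conditional regret, multiplied by $q^N\prod_{i\in S}F_i(0)$.

Suppose we pull the default and see $x$. If $x=H$, there is no regret. Otherwise the state remains closed, and by Fact 1(b) it is optimal to spend the remaining superior arms one at a time. If the state never opens, the total number of inferior arms observed is $N_x$.

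Regret arises exactly when the remaining superior arms are all at most $x$, the observed inferior arms are all low, and some unobserved inferior arm equals $H$. It then equals $H-x$. The scaled regret of pulling the default is therefore $\Psi(S,N)$.

Open states have no regret. Hence $\Phi(S,L)=0$, and for $N<L$,
$$\Phi(S,N)=\min\Big\{\Psi(S,N),\ \min_{i\notin S}\Phi(S\cup\{i\},N),\ \min_{i\notin S}\frac{b_i\Phi(S,N+1)+c\,\Phi(S\cup\{i\},N)}{b_i+c}\Big\}.$$
Since $\Psi$ is nonincreasing in $N$, backward induction shows that $\Phi$ is too. Thus
$$\Phi(S,N+1)\le\Phi(S\cup\{i\},N+1)\le\Phi(S\cup\{i\},N).$$
The middle option is never better than the last one. Deleting it leaves the Bellman equation for plans. ∎

## B Proof of the Forecasting Lemma

In Appendices B–D we assume, by padding, that $n$ is sufficiently large. All $o(\cdot)$ terms are uniform over strategies as $n\to\infty$. We call a probability $e^{-\Omega(n)}$ *negligible*. All costs and scaling factors are polynomially bounded, so negligible events contribute less than any inverse polynomial.

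**Step 1: Linear equations.** Every language in PSPACE has a public-coin interactive proof that accepts members with probability 1 and non-members with probability at most $\frac12$ [11].

Write the verifier's final test as a NAND circuit. Let the prover finish by sending the value of each gate and one slack bit per gate. For bits, $z=\mathrm{NAND}(x,y)$ holds exactly when $x+y+2z-s=2$ for some bit $s$. We also require the output to equal 1.

After padding, we obtain at most $n$ linear equations in bits $r_1,u_1,\dots,r_n,u_n$. The $r_t$ are uniform, and the prover chooses $u_t$ after seeing $r_1,\dots,r_t$. For members she can always satisfy all equations. For non-members she succeeds with probability at most $\frac12$.

**Step 2: The game.** Create an item $(t,k,d,u)$ of *weight* $t$ for every $t\in[n]$, integer $|k|\le12n$, integer $0\le d\le12n$, and bit $u$. For every such $k$, also create $12n$ *filler* items of weight $n+1$. We call $k$ the item's *forecast*. An item with weight $\lambda$ and forecast $k$ has $\alpha=\lambda k^2$ and $\beta=-2\lambda k$.

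For $t\le n$, define $c_t(S),k_t(S),d_t(S),u_t(S),r_t(S)$ as the respective sums of $1,k,d,u,\mathbf 1[d>0]$ over the items of weight $t$ in $S$. Put $k_0(S)=0$. The functions $\ell_e$ are:

- $50n^2(c_t(S)-1)$, for each $t$;
- $k_t(S)-k_{t-1}(S)-d_t(S)+1$, for each $t$;
- the residual of each equation from Step 1, evaluated at $(r_t(S),u_t(S))_t$.

**Step 3: Rewriting the payment.** Let $Z_\sigma$ be the number of tails minus heads after $\sigma$ flips, and let $\tau$ be the last flip. Let $\sigma_1<\dots<\sigma_J$ be the times of the heads. None of these depends on the player. Let $\lambda_j$ and $f_j$ be the weight and forecast of her $j$-th item. Put
$$\lambda_j^\star=\min\{j,n+1\},\qquad Y_j=\sigma_j+Z_\tau^2-\tau.$$

Both $Z_\sigma$ and $Z_\sigma^2-\sigma$ are martingales, and $\tau$ is bounded. Conditioned on the history at the $j$-th head, $Y_j$ therefore has mean $Z_{\sigma_j}^2$. Likewise, $f_j^2-2f_jZ_\tau$ has mean $(f_j-Z_{\sigma_j})^2-Z_{\sigma_j}^2$.

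Set $C_0=-\mathbb E\sum_j\lambda^\star_jZ_{\sigma_j}^2$. It can be computed by dynamic programming over the numbers of heads and tails. Every strategy satisfies $\mathbb E\,C=C_0+\mathbb E\,\widehat C$, where
$$\widehat C=\sum_j\lambda_j(f_j-Z_{\sigma_j})^2+\sum_j(\lambda_j^\star-\lambda_j)Y_j+\sum_e\ell_e(S)^2 .\tag{3}$$

**Step 4: The gap.** Call a coin sequence *typical* if its first $4n$ flips contain more than $n$ heads and its first $12n$ flips contain at least $3n$ tails. By Hoeffding's inequality, atypical sequences have negligible probability. On a typical sequence, under either rule, the cap is irrelevant and $J\ge n$.

Fix a typical sequence. Since $|Y_j|\le144n^2$, the middle sum in (3) has absolute value at most $1728n^4$. If some $c_t(S)\ne1$, then $\widehat C\ge 2500n^4-1728n^4\ge1$.

Otherwise $(\lambda_j)$ is a permutation of $(\lambda_j^\star)$, and the middle sum equals $\sum_j(\lambda_j^\star-\lambda_j)\sigma_j$. By the rearrangement inequality, this sum is nonnegative and vanishes only if $\lambda=\lambda^\star$. Hence $\widehat C$ is a nonnegative integer in both cases.

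Suppose $\widehat C=0$. Then for $t\le n$, the $t$-th item has weight $t$ and forecast $Z_{\sigma_t}$. Consequently, $d_t(S)$ equals the number $D_t$ of tails between heads $t-1$ and $t$. The equations of Step 1 thus hold with $r_t=\mathbf 1[D_t>0]$. These are independent uniform bits.

For a member, the player takes items in order of weight, reports $Z_{\sigma_j}$ and $D_t$ truthfully, and follows the honest prover. She obtains $\widehat C=0$ on every typical sequence.

For a non-member, any strategy defines a prover. On receiving $r_t$, the prover samples $D_t$ conditioned on $r_t$ and feeds the corresponding flips to the strategy. She answers with the bit $u$ of the chosen item, or with 0 if there is no such bit. By soundness, the sequence is typical with $\widehat C=0$ with probability at most $\frac12$. Hence $\mathbb E\,\widehat C\ge\frac12-o(1)$. ∎

## C Proof of Theorem 2

Apply Lemma 2, with the head rule, to a fixed PSPACE-complete language. We build a two-tier instance whose superior arms are the items. Choose $L$, $1/\varepsilon$, $B$ and $1/p$, in this order, as powers of $n$. Each exponent is a constant that is sufficiently large given the earlier ones. Put $L'=L-m$ and $d=2Q+2$.

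**Step 1: The perturbations.** Spread the constant term of $\ell_e$ over the items, so that $\ell_e(S)=\sum_{i\in S}g_{e,i}$ whenever $|S|=n$. Let $\alpha_i'=\alpha_i+\sum_eg_{e,i}^2$. Define
$$\zeta_{2e-1,i}=\varepsilon g_{e,i},\qquad\zeta_{2e,i}=-\varepsilon g_{e,i}\qquad(e\le Q),$$
$$\zeta_{d,i}=\frac{2\varepsilon^2L'(\alpha'_i+L'\beta_i)}{m-n},\qquad\zeta_{d-1,i}=-\varepsilon^2L'\beta_i-\zeta_{d,i}.$$
Let $\bar\zeta=\max_{h,i}|\zeta_{h,i}|$. Then $\bar\zeta\le\varepsilon\cdot\mathrm{poly}(n,L)$.

**Step 2: The non-default arms.** Let $x_h=h$ for $1\le h<d$, and let $x_d=B$. For real $h$, put
$$y_h=1-\frac2m+\frac{h}{m(d+1)}.$$
On the integers $-1\le t<H$, define
$$F_i(t)=\begin{cases}
y_0(1+4i\bar\zeta)& t\in\{-1,0\},\\
y_h(1+4i\bar\zeta)/(1+\zeta_{h,i})& t=x_h,\\
y_{d-1/2}& d\le t<B,\\
y_{d+1}& B<t<H.
\end{cases}$$
The remaining mass $1/m$ is at $H$.

Distinct unperturbed levels differ by at least $1/(2m(d+1))$, while the perturbations are $O(m\bar\zeta)$. So each $F_i$ is nondecreasing. For $m\bar\zeta\le\frac18$ we also have
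$$\frac{1+4(i+1)\bar\zeta}{1+4i\bar\zeta}\ge\frac{1+\bar\zeta}{1-\bar\zeta},$$
which gives $F_1\le\dots\le F_m$.

Increasing $H$ by one raises every mean by $1/m$. Take the least $H>B$ with $b_1\ge3B$, so that $H=\Theta(mB)$. The $F_i$ differ at no more than $d+2$ integers, so $b_i=3B+O(d)$ for all $i$.

The $L$ inferior arms are $H$ w.p. $p$ and $-3B$ otherwise. Thus $c=3B-O(1)$.

**Step 3: The default.** Let $\rho_h=y_0/y_h\in[1-\frac2m,1)$. Then $F_i(0)/F_i(x_h)=\rho_h(1+\zeta_{h,i})$. Define
$$\varphi(k)=\sum_{h=1}^d\rho_h^{\,k-n},\qquad\kappa=\frac{L'}2\big(\varphi(n-1)-\varphi(n+1)\big).$$
For $k\ge0$ we have $\rho_h^{k-n}\le2$. Also $1-\rho_d\ge1/(2m)$, so $L'/(4m)\le\kappa\le dL'$.

Set $\mathcal X=\{-1,x_1,\dots,x_d\}$. Choose the probabilities of these values so that the weights in (1) are
$$\omega_{-1}=\tfrac32B\kappa\,\omega,\qquad\omega_{x_h}=\rho_h^{-n}\,\omega .$$
Choose $\Pr(X_0=H)$ to make $\mu_0=0$, and choose $\omega$ to make the total probability 1.

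To see that this is possible, note that $\prod_iF_i(x)=\Theta(1)$ and $H-x=\Theta(H)$ on $\mathcal X$. Hence $\Pr(X_0=x_h)/\Pr(X_0=-1)=O(1/(B\kappa))$, and
$$\sum_hx_h\Pr(X_0=x_h)=o(1)\cdot\Pr(X_0=-1).$$
It follows that $\Pr(X_0=H)=\Theta(1/H)$, that $\Pr(X_0=-1)=1-O(d/B)$, and that $\omega=\Theta(H/(B\kappa))$.

We have $F_i(t)\le1-\frac1m\le\Pr(X_0=-1)$ for $t<H$, and $\Pr(X_0=H)\ge p$. The default therefore lies between the superior and inferior arms in the first order. The instance is two-tier, and all its arms form a chain.

**Step 4: Linearization.** Fix a plan, and write $k=|S|$ and $Z=N-k$. We simplify $\mathbb E\Psi/(p\omega)$ in four moves, each with error $o(\varepsilon^2)$.

First, $q^{N_x}-q^L=p(L-N_x)+O(p^2L^2)$. The error is small because $p$ is chosen last.

Second, we drop the minimum with $L$ in (1). Each trial, before or after the default is pulled, spends a superior arm w.p. at least $\frac13$. The untruncated count is thus dominated by a sum of $m$ independent geometric variables of mean 2. Its expected excess over $L$ is $e^{-\Omega(L)}$. We may therefore replace $\mathbb E[L-N_x\mid S,N]$ by
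$$L-N-\sum_{i\notin S}\frac{b_i-x}{c+x}.\tag{4}$$

Third, we evaluate (4). Up to $O(md/B)$, its value at $x_h$ is
$$U_h=L'-Z\quad(h<d),\qquad U_d=L'-Z+\tfrac12(m-k).$$
The value $x=-1$ has a larger weight and needs more precision. The process $N-\sum_{i\in S}b_i/c$ is a bounded martingale starting at zero. So the expectation of (4) at $x=-1$ is exactly
$$L-\sum_{i=1}^m\frac{b_i+1}{c-1}+\mathbb E\sum_{i\in S}\frac{b_i+c}{c(c-1)} .$$
Each summand in the last sum is $\frac{2}{3B}(1+O(d/B))$. After multiplication by $\frac32B\kappa$, the whole expression is a constant plus $\kappa\,\mathbb Ek+O(\kappa md/B)$.

Fourth, a plan makes at most $m+L$ flips, each within $O(d/B)$ of fair. The function
$$\widetilde\Psi(S,N)=\kappa k+\sum_{h=1}^d\rho_h^{\,k-n}\,U_h\prod_{i\in S}(1+\zeta_{h,i})$$
is bounded by $\mathrm{poly}(n,L)$, independently of $B$. We may therefore make the flips fair.

Altogether, for a computable constant $c_1$ that does not depend on the plan,
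$$\mathbb E\Psi/(p\omega)=c_1+\mathbb E_{\mathrm{fair}}\widetilde\Psi+o(\varepsilon^2).\tag{5}$$
From now on the flips are fair, and a head is a flip that adds an arm to $S$.

**Step 5: Recovering the payment.** Define
$$\Delta=\widetilde\Psi-\big(\kappa n+d(L'-Z)+\tfrac12(m-n)\big).$$
Since $\mathbb EZ=0$, the subtracted term has the same expectation under every plan. The event $N>3m$ is negligible, so assume $N\le3m$ and hence $|Z|\le3m$.

Suppose $k\ne n$. The function $f(k)=\kappa k+L'\varphi(k)$ is convex, and $f(n-1)=f(n+1)$. Therefore
$$f(k)-f(n)\ \ge\ \frac{L'}2\sum_h\frac{(1-\rho_h)^2}{\rho_h}\ \ge\ \frac{L'}{8m^2}.$$
The other terms of $\Delta$ total $O(dm)+O(dmL\bar\zeta)$. Thus $\Delta\ge1$.

Suppose instead that $k=n$. The indices $2e-1$ and $2e$ together contribute to $\Delta$ the amount
$$(L'-Z)\,\varepsilon^2\Big(\ell_e(S)^2-\sum_{i\in S}g_{e,i}^2\Big)+O\big(\varepsilon^4\mathrm{poly}(n,L)\big).$$
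The indices $d-1$ and $d$ contribute
$$\varepsilon^2L'\sum_{i\in S}(\alpha'_i+\beta_iZ)+O\big(\varepsilon^4\mathrm{poly}(n,L)\big).$$
We sum these contributions and use $|Z|/L'\le3m/L'$ with the choice of $L$. This gives
$$\Delta=\varepsilon^2L'\big(C(S,Z)+o(1)\big),\qquad\text{and in particular }|\Delta|\le\tfrac18.\tag{6}$$

**Step 6: Stopping on time.** Let $D$ be the event that the plan does not stop exactly at the $n$-th head. If it stops earlier, then $k<n$. If it continues, the next flip makes $k>n$ w.p. $\frac12$. So $\Pr(k\ne n)\ge\frac12\Pr(D)$.

Modify the plan to stop at the $n$-th head, naming arbitrary arms if the original stopped earlier. Let $\Delta'$ be the resulting value. Outside a negligible event, $\Delta=\Delta'$ off $D$, and $\Delta-\Delta'\ge\mathbf 1[k\ne n]-\frac14$ on $D$. Hence the modification increases $\mathbb E\Delta$ at most negligibly.

Apart from the negligible effect of the caps, plans that stop at the $n$-th head are exactly the strategies of the forecasting game. Lemma 3, (5) and (6) now give
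$$\mathrm{REG}=p\omega\Big(c_2+\varepsilon^2L'\big(\mathrm{val}+o(1)\big)\Big)$$
for a constant $c_2$. The instance, $c_2$ and $\mathbb E[M]$ are computable in polynomial time. The rewards and $1/(p\omega\varepsilon^2L')$ are polynomially bounded in $K=m+L$. Since $\mathrm{OPT}_\infty=\mathbb E[M]-\mathrm{REG}$, the gap in Lemma 2 proves the theorem. ∎

## D Proof of Theorem 3

Apply Lemma 2 with the tail rule. Let $X_0=0$. Take $3n$ superior arms, each equal to $3n$ w.p. $1/(3n)$ and 0 otherwise. Each item $j\in[m]$ becomes an inferior arm $X_j$ with mean $-1$.

**Step 1: Policies are strategies.** Every $\boldsymbol p_{i,j}$ is a fair coin, whose heads side explores an inferior arm. By Fact 1(a), we may consider only policies that use these portfolios and ignore the observed values.

Let $S$ be the set of inferior arms that such a policy draws if it is run until the superior arms are exhausted. Put $R=[m]\setminus S$. The policy's regret is $(1-\frac1{3n})^{3n}\,\mathbb E\Lambda(S)$, where
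$$\Lambda(S)=\mathbb E\Big[\max_{j\in R}X_j^+\Big]\prod_{j\in S}\Pr(X_j\le0).$$
The law of $|S|$ is the same for all these policies. Outside a negligible event, the process is the forecasting game with $Z=3n-|S|$.

The payment is then quadratic in the indicators of $R$:
$$C(S,3n-|S|)=\gamma_0+\sum_{j\in R}\gamma_j+\sum_{\substack{i,j\in R\\ i<j}}\gamma_{ij}.$$
Let $\bar\gamma\ge1$ be a polynomially bounded integer bounding all $|\gamma_j|$ and $|\gamma_{ij}|$. It remains to encode this polynomial in $\Lambda$.

**Step 2: The priors.** Put $\nu=\bar\gamma+3m^2$ and $H=3+3\nu\binom m2$. We work with vectors indexed by $h\in[H]$, with unit vectors $e_h$. Define
$$\bar s(h)=10m(H+1-h),\qquad a=\sum_h\bar s(h),\qquad \xi=\frac{\bar s(2)-\bar s(H)}{a-10m}\in(0,1).$$
The vector $g=-\xi e_1-(1-\xi)e_2+e_H$ satisfies
$$\sum_hg(h)=0,\qquad\langle g,g\rangle\le2,\qquad\langle\bar s,g\rangle=a\,g(1)=-a\xi.$$

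Split the levels $3,\dots,H-1$ into consecutive triples, and assign $\nu$ triples to each pair $i<j$. Define vectors $z_1,\dots,z_m$ as follows. On each triple of the pair $i<j$, let $z_i=(1,-2,1)$ and $z_j=y_{ij}(1,-2,1)$, where
$$y_{ij}=-\frac{\gamma_{ij}+9ij\langle g,g\rangle}{6\nu}\in[-1,1].$$
All other entries are zero. The pattern $(1,-2,1)$ is orthogonal to affine functions of $h$. Hence the vectors $v_j=3jg+z_j$ satisfy
$$\sum_hv_j(h)=0,\qquad\langle\bar s,v_j\rangle=a\,v_j(1)=-3ja\xi,\qquad\langle v_i,v_j\rangle=-\gamma_{ij}\quad(i<j).\tag{7}$$

Let $w_j=\gamma_j+3ja\xi$. This increases with $j$, since $a\xi\ge\bar s(2)-\bar s(H)\ge\bar\gamma$. For a sufficiently small inverse polynomial $\delta$, give $X_j$ integer values at most $H$, with
$$\Pr(X_j\ge h)=\delta\big(\bar s(h)+v_j(h)+\delta w_j\mathbf 1[h=H]\big)\qquad(h\in[H]).$$
This is positive and decreasing in $h$, because $|v_j(h)|\le3m$. Put mass $(1+\mathbb EX_j^+)/2$ at $-2$ and the rest at 0. Then $\mathbb EX_j=-1$.

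**Step 3: The order.** For integers $t\ge0$, we have $\mathbb E(X_j-t)^+=\sum_{h>t}\Pr(X_j\ge h)$. The tail sum $\sum_{h>t}v_j(h)$ equals 0 for $t=0$ and $3j\xi$ for $t=1$. It lies in $[3j-1,3j+1]$ for $2\le t<H$. Since $w_j$ is increasing, $\mathbb E(X_j-t)^+$ is nondecreasing in $j$ at all these points.

This quantity is independent of $j$ for $t\le-2$ and for $t\ge H$, and it is linear between support points. So $X_j$ dominates $X_{j+1}$ in the second order. The superior arms are nonnegative and thus dominate the default. The default dominates the inferior arms by Jensen's inequality.

**Step 4: The expansion.** Inclusion–exclusion gives, up to $O(\delta^3\mathrm{poly}(n))$,
$$\Lambda(S)=\delta a|R|+\delta^2\Big[\sum_{j\in R}w_j-a|R|\sum_{j\in S}\big(\bar s(1)+v_j(1)\big)-\sum_{\substack{i,j\in R\\ i<j}}\langle\bar s+v_i,\bar s+v_j\rangle\Big].$$
Up to an explicit function of $|R|$, the bracket equals
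$$\sum_{j\in R}w_j+|R|\sum_{j\in R}a\,v_j(1)-(|R|-1)\sum_{j\in R}\langle\bar s,v_j\rangle-\sum_{\substack{i,j\in R\\ i<j}}\langle v_i,v_j\rangle .$$
By (7), this is $C(S,3n-|S|)-\gamma_0$.

A function of $|R|$ has the same computable expectation under every policy. For a computable constant $c_3$, we conclude that
$$\mathrm{REG}=\Big(1-\frac1{3n}\Big)^{3n}\Big(c_3+\delta^2\big(\mathrm{val}+o(1)\big)\Big).$$
The first factor is at least $\frac14$, so Lemma 2 yields an inverse-polynomial gap. ∎

## E Proof of Theorem 4

We reduce from Independent Set. Take a graph on $[m]$ with edges $E_1,\dots,E_d$, where $d\ge1$, and a target size $k\ge1$. Fix an integer $\Gamma\ge4d$. We build a two-tier instance with $L=1$, $H=2d$ and $c=\Gamma/(\Gamma-1)$.

**Step 1: The instance.** The inferior arm is $H$ w.p. $p=(2-c)/(H+2)$ and $-2$ otherwise. Vertex $i$ becomes a superior arm with
$$F_i(-1)=F_i(0)=\Gamma^{\,i-m-d-2},\qquad F_i(h)=F_i(0)\,\Gamma^{\,h+\mathbf 1[i\in E_h]}\quad(h\in[d]).$$
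Its remaining mass is at $H$. These values are nondecreasing in both $h$ and $i$, and are at most $1/\Gamma\le\frac14$. In particular, $b_i>d$.

The default takes the values $-1$, $h\in[d]$ and $H$ with probabilities proportional to $1$, $\pi_h$ and $(1-\eta)/H$, respectively, where
$$\pi_h=\frac{H+1}{H-h}\cdot\frac{\Gamma^{-k-1}}{\big((1+h/c)\Gamma^h\big)^k},\qquad\eta=\sum_hh\pi_h .$$
Its mean is zero. Since $\pi_h\le3\Gamma^{-3}$, we have $\eta(2H+2)\le1$. Therefore $\Pr(X_0=-1)\ge\frac12$, and
$$\Pr(X_0=H)\ge\frac{1-\eta}{H+1+H\eta}\ge\frac1{H+2}\ge p.$$
All arms thus form a first-order chain.

**Step 2: The regret.** Since $L=1$, a deterministic plan has a nonzero cost only on its unique branch with $N=0$. Let $R$ be the set of superior arms that it leaves unobserved on this branch. By (2), its cost is
$$p\prod_{i=1}^m\frac{cF_i(0)}{c+b_i}\ \cdot\sum_{x\in\mathcal X}\Pr(X_0=x)(H-x)\prod_{i\in R}\Big(1+\frac xc\Big)\frac{F_i(x)}{F_i(0)} .$$
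Since $1-1/c=1/\Gamma$, this is a computable positive constant times
$$\Gamma^{\,k-|R|}+\sum_{h=1}^d\big((1+h/c)\Gamma^h\big)^{|R|-k}\,\Gamma^{\,|R\cap E_h|-1}.\tag{8}$$

If $R$ is an independent set of size $k$, then (8) is at most $d+1$. If $|R|<k$, its first term is at least $\Gamma$. If $|R|\ge k$ and $R$ contains an edge, the term of that edge is at least $\Gamma$. By Lemma 3, the two cases of Independent Set are separated by a factor of at least $\Gamma/(d+1)$ in regret.

Choose $\Gamma=4(d+1)\cdot4^{\lceil K^a\rceil}$, which has polynomially many bits. A $2^{K^a}$-approximation then decides Independent Set. Finally, $K=m+1$, and under ETH Independent Set has no $2^{o(m)}$-time algorithm [7]. ∎
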